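\documentclass[a4paper,11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\covol}{covol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{A nearly sharp bound for the secrecy function of every unimodular lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The conjecture of Belfiore and Sol\'e implies that no unimodular lattice has a larger theta series than $\Z^n$ at $y=1$. Regev and Stephens-Davidowitz asked whether this inequality holds for all stable lattices and all $y>0$. We prove it, in every dimension and for every $y>0$, after dilating the lattice by the factor $1.0001$. We also show that the secrecy function of every $n$-dimensional unimodular lattice is everywhere at least $1.00003^{-n}$. For lattices of covolume one with an irreducible automorphism group, we prove the inequality with no loss.
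\end{abstract}
\maketitle

\section{Introduction}

Lattice codes for the Gaussian wiretap channel are compared by means of the secrecy function
\[
\Xi_\Lambda(y)=\frac{\Theta_{\Z^n}(yi)}{\Theta_\Lambda(yi)},\qquad\text{where}\quad \Theta_\Lambda(yi)=\sum_{x\in\Lambda}e^{-\pi y|x|^2}.
\]
Belfiore and Sol\'e \cite{BS} conjectured that for a unimodular lattice $\Lambda\subset\R^n$ it is largest at $y=1$. Ernvall-Hyt\"onen \cite{EH} confirmed this for the known extremal even lattices, by writing $1/\Xi_\Lambda$ as a polynomial in a modular function. Since $\Xi_\Lambda(y)\to1$ as $y\to\infty$, the conjecture contains a more basic claim: $\Xi_\Lambda(1)\ge1$, so that coding with a unimodular lattice is never worse than not coding at all.

Bollauf and Lin \cite{BL} conjectured that $\Xi_\Lambda(y)\ge 1$ for all $y$. This is the unimodular case of the sharp reverse Minkowski problem of Regev and Stephens-Davidowitz \cite{RS}, which concerns all lattices having no sublattice of covolume less than one. For these lattices they proved $\Theta_\Lambda(yi)\le 3/2$ when $y\ge100(\log n+2)^2$. They also obtained the sharp inequality for $y$ very large or very small in terms of $n$. See \cite{ERS} for the Epstein zeta function, and \cite{LRR} for other recent work on the reverse Minkowski theorem. The inequality for all $y$ is known for unimodular lattices of rank at most $32$ \cite{K1}, for lattices from binary self-dual codes \cite{K2}, and for extremal unimodular lattices \cite{SDS}. Our main result places no restriction on $n$ or on $y$, and it loses very little.

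\begin{theorem}\label{main}
Let $\Lambda\subset\R^n$ be a lattice all of whose nonzero sublattices have covolume at least $1$, for instance a unimodular or an integral lattice. Put $\lambda=e^\pi/(4\pi-1)=2.000687\ldots$. Then
\begin{equation}\label{bound}
\Theta_\Lambda(yi)\le\begin{cases}(1+\lambda e^{-\pi y})^n,& y\ge1,\\ y^{-n/2}(1+\lambda e^{-\pi/y})^n,& 0<y\le 1.\end{cases}
\end{equation}
In particular, for all $y>0$,
\[
\Theta_{1.0001\Lambda}(yi)\le\Theta_{\Z^n}(yi)\qquad\text{and}\qquad \Xi_\Lambda(y)\ge1.00003^{-n}.
\]
\end{theorem}

At the symmetry point the bound is $(1.086457\ldots)^n$, while $\Z^n$ has the value $(1.086434\ldots)^n$. We do not close this last gap in general, and we do not prove the conjecture of Belfiore and Sol\'e itself. The gap does close for lattices with enough symmetry.

\begin{theorem}\label{irr}
Let $\Lambda\subset\R^n$ have covolume $1$, and suppose that its automorphism group acts irreducibly on $\R^n$. Then $\Theta_\Lambda(yi)\le\Theta_{\Z^n}(yi)$ for all $y>0$.
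\end{theorem}

Two ideas are taken from Regev and Stephens-Davidowitz. One is to maximize over stable lattices and use the canonical filtration \cite{RS}. The other is to study the sum and difference of two discrete Gaussians modulo $2\Lambda$ \cite{RS2}. We use the second to derive a differential inequality for the theta series of genus two, which is an equality for $\Z^n$. For the lattices of Theorem \ref{irr} it can be integrated directly. For a general lattice we integrate it along the solutions of a matrix differential equation.

\section{Preliminaries and Lemmas}

Write $A[x]=x^TAx$ and $\|A\|^2=\tr(A^TA)$. Let $\mathcal P$ be the set of positive definite $n\times n$ matrices, and let $\preceq$ be the usual order on symmetric matrices. Lattices have full rank unless they arise as sublattices. As usual, $\vartheta_3=\Theta_\Z$.

\begin{definition}
A lattice is stable if it has covolume $1$ and all its nonzero sublattices have covolume at least $1$.
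\end{definition}

We need the following standard facts; see \cite[Section 2]{RS} and \cite{G}. The stable lattices in $\R^n$ form a compact set, which is closed under duality. Every lattice $M$ has a canonical filtration $0=M_0\subset\dots\subset M_k=M$, in which $M_j/M_{j-1}=\sqrt{y_j}\,L_j$ with $L_j$ stable and $y_1<\dots<y_k$. The Gaussian mass of a translate of a lattice is at most that of the lattice, and consequently
\begin{equation}\label{split}
\Theta_M(yi)\le\prod_j\Theta_{L_j}(y_jyi).
\end{equation}

A \emph{discrete Gaussian} is a random point of a lattice (of any rank), or of a translate of it, with probabilities proportional to $e^{-q(z)}$ for a positive definite quadratic form $q$. Let $\Gamma\subset\R^m$ have full rank, and let $Z$ and $Z^*$ be the discrete Gaussians on $\Gamma$ and $\pi\Gamma^*$ with $q(z)=|z|^2$. Poisson summation gives
\begin{equation}\label{poisson}
\sum_{z\in\Gamma}e^{-|z|^2}=\frac{\pi^{m/2}}{\covol\Gamma}\sum_{z\in\pi\Gamma^*}e^{-|z|^2},\qquad \E ZZ^T+\E Z^*Z^{*T}=\tfrac12I.
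\end{equation}

Part (a) of the first lemma, and the device used to prove both parts, are from \cite{RS2}.

\begin{lemma}\label{moments}
\emph{(a)} Let $Z'$ be a discrete Gaussian on a lattice $\Gamma$, and $Z$ one on a translate of $\Gamma$, with the same $q$. Then $\Var l(Z)\ge\E\, l(Z')^2$ for every linear form $l$.

\emph{(b)} Let $\ell,W\in\R^n$ be linear functions of a discrete Gaussian on a lattice. Put $A=\E\ell\ell^T$, $B=\E WW^T$ and $C=\E\ell W^T$. For every $Q\in\mathcal P$,
\[
\Var\langle\ell,W\rangle+\|Q^{-1/2}CQ^{1/2}\|^2\le\Cov\big(Q^{-1}[\ell],Q[W]\big)+\tr(AB).
\]
Equality holds if $n=1$.
\end{lemma}

\begin{proof}
Take $Z$ and $Z'$ independent, and put $Z^\pm=Z\pm Z'$. The pair $(Z^+,Z^-)$ runs over all pairs of points of the translate that are congruent modulo $2\Gamma$, and $q(Z)+q(Z')=\frac12q(Z^+)+\frac12q(Z^-)$. Hence $Z^+$ and $Z^-$ are independent and identically distributed given their common class $c$ modulo $2\Gamma$. Therefore
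\[
\E\, l(Z)^2-\E\, l(Z')^2=\E\, l(Z^+)l(Z^-)=\E\big(\E[l(Z^+)\mid c]^2\big)\ge(\E\, l(Z))^2,
\]
which is (a).

For (b), let both $Z$ and $Z'$ be on $\Gamma$. For linear forms $l_1,\dots,l_4$, let $m_{ij}$ and $m_{1234}$ be their mixed moments at $Z$, and put $R(l_1,l_2)=\E[l_1(Z^+)l_2(Z^+)\mid c]-2m_{12}$. Expanding $\E\, l_1(Z^+)l_2(Z^+)l_3(Z^-)l_4(Z^-)$ gives
\[
\tfrac12\E\, R(l_1,l_2)R(l_3,l_4)=m_{1234}-m_{12}m_{34}-m_{13}m_{24}-m_{14}m_{23}.
\]
Replacing $\ell$ and $W$ by $Q^{-1/2}\ell$ and $Q^{1/2}W$, we may assume $Q=I$. With $R_{ij}=R(\ell_i,W_j)$ we obtain
\begin{align*}
\tfrac12\E\sum R_{ij}R_{ji}&=\Var\langle\ell,W\rangle-\tr(AB)-\tr(C^2),\\
\tfrac12\E\sum R_{ij}^2&=\Cov(|\ell|^2,|W|^2)-2\|C\|^2.
\end{align*}
Now use $\sum R_{ij}R_{ji}\le\sum R_{ij}^2$ and $\tr(C^2)\le\|C\|^2$. Both are equalities if $n=1$.
\end{proof}

We next set up the theta series of genus two. Fix a lattice $P\subset\R^n$ and put $K=\pi P^*$. For $t\in\mathcal P$ and $b\in\R$ define
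\[
\Phi(t,b)=\log\sum_{X,W\in P}e^{-|X+bW|^2-t[W]},\qquad \Phi_\infty=\log\sum_{X\in P}e^{-|X|^2}.
\]
The function $\Phi$ is even and has period $1$ in $b$, and
\begin{equation}\label{sandwich}
0\le\Phi(t,b)-\Phi_\infty\le\log\sum_{W\in P}e^{-t[W]}.
\end{equation}
Let $(X,W)$ be the corresponding discrete Gaussian, and put $Y=X+bW$ and $B=B(t,b)=\E WW^T$.

The lattice of all $(Y,t^{1/2}W)$ has as its dual, multiplied by $\pi$, the lattice of all $(\xi,t^{-1/2}(\zeta-b\xi))$ with $\xi,\zeta\in K$. So \eqref{poisson} gives
\begin{equation}\label{dualsum}
e^{\Phi(t,b)-\Phi_\infty}=\frac{\pi^{n/2}}{\covol P\,\sqrt{\det t}}\cdot\frac{\sum_{\xi,\zeta\in K}e^{-|\xi|^2-t^{-1}[\zeta-b\xi]}}{\sum_{\xi\in K}e^{-|\xi|^2}}.
\end{equation}
Let $(\xi,\zeta)$ be the discrete Gaussian belonging to the double sum. For a symmetric matrix $H$ put
\[
\ell_H=2Y+HW,\qquad \ell_H^*=2\xi+Ht^{-1}(\zeta-b\xi).
\]
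The second part of \eqref{poisson} shows that
\begin{equation}\label{dualcov}
\E\ell_H\ell_H^T+\E\ell_H^*\ell_H^{*T}=2I+\tfrac12Ht^{-1}H,\qquad B\preceq\tfrac12t^{-1}.
\end{equation}
Finally, let $\E_P$ and $\E_K$ denote expectation for the weights $e^{-|x|^2}$ on $P$ and on $K$.

The next lemma is the heart of the paper. It holds for every lattice $P$.

\begin{lemma}\label{key}
Let $\phi$ be a smooth, positive, even function of period $1$, and let $\epsilon>0$. There is a smooth even function $t:\R\to\mathcal P$ of period $1$ such that $t(b)\preceq\phi(b)I$,
\begin{equation}\label{constraint}
\big|n\log\phi(b)-\log\det t(b)-\Phi(t(b),b)+\Phi_\infty\big|\le\epsilon
\end{equation}
for all $b$, and
\begin{equation}\label{flux}
\int_0^1\Big(-\phi'\tr(t^{-1}t')+\frac\phi2\tr\big((t^{-1}t')^2\big)+\phi\,\E\, t^{-1}[\ell^*_{t'}]\Big)\,db\le4\,\E_K|x|^2.
\end{equation}
The expectation in the integrand is taken at $(t(b),b)$.
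\end{lemma}

\begin{proof}
For fixed $b$, consider the following system for $t,U\in\mathcal P$, where a dot means the derivative in a new variable $\tau$:
\begin{equation}\label{ode}
\dot t=U^{-1},\qquad \dot U=-B(t,b).
\end{equation}
Write $Q=U^{-1}$. Since $\dot\Phi=-\tr(BQ)$, the quantity $\Phi-\log\det U$ is constant along a solution.

Let $H(\tau)$ be symmetric, let $\ell$ be either $HW$ or $2Y+HW$, and define $A$ and $C$ as in Lemma \ref{moments}. Then
\[
-\frac{d}{d\tau}\tr(UA)=\tr(BA)-2\tr(C^TU\dot H)+\Cov(U[\ell],Q[W]).
\]
Here $\tr(C^TU\dot H)$ is the inner product of $Q^{-1/2}CQ^{1/2}$ and $Q^{-1/2}\dot HQ^{-1/2}$. Applying Lemma \ref{moments}(b) and completing the square, we get
\begin{equation}\label{basic}
-\frac{d}{d\tau}\tr(UA)\ge\Var\langle\ell,W\rangle-\tr\big((U\dot H)^2\big).
\end{equation}

We claim that for every $T\ge0$ and every $b$, the system \eqref{ode} has exactly one solution on $[0,T]$ with
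\begin{equation}\label{bvp}
U(0)=\phi(b)\,t(0)^{-1},\qquad U(T)=I,
\end{equation}
and that this solution depends smoothly on $b$.

First we bound the solutions. Since $U$ decreases, $U\succeq I$, and so $t(0)\preceq\phi I$. The conserved quantity gives
\begin{equation}\label{conserved}
n\log\phi-\log\det t(0)=\Phi(t(0),b)-\Phi(t(T),b).
\end{equation}
By \eqref{sandwich}, Poisson summation and $t(0)\preceq\phi I$, the right side is at most $-\frac12\log\det t(0)+O(1)$. Hence $\det t(0)$ is bounded below. Thus $t(0)$ and all $U(\tau)$ stay in a compact subset of $\mathcal P$ that is independent of $T$ and $b$. Also $t(0)\preceq t(\tau)\preceq t(0)+\tau I$.

Next we show that the solutions are nondegenerate. Impose only the first condition in \eqref{bvp}, and let $(H,V)$ be the derivative of $(t,U)$ with respect to $t(0)$ in a direction $H(0)\neq0$. Then $\dot H=-QVQ$ and $\dot V=\Cov(WW^T,H[W])$, so
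\[
\frac{d}{d\tau}\tr(VH)=\Var H[W]-\tr\big((U\dot H)^2\big).
\]
By \eqref{basic} with $\ell=HW$, the function $\tr(VH+UHBH)$ is nonincreasing. At $\tau=0$ it equals $\phi\tr\big(t^{-1}H(B-t^{-1})H\big)$, which is negative by \eqref{dualcov}. Since $\tr(UHBH)\ge0$, it follows that $V(T)\ne0$. So the map $t(0)\mapsto U(T)$ has an invertible derivative.

Now project the set of triples $(T,b,t(0))$ that solve \eqref{bvp} to $[0,\infty)\times\R/\Z$. This map is proper by the bounds, and it is a local diffeomorphism by the implicit function theorem. It is therefore a covering. Over $T=0$ the only solution is $t(0)=\phi I$, so the covering has one sheet. This proves the claim. By uniqueness, the solution $t(\tau,b)$ is even and periodic in $b$.

Take $H=\partial_bt$ and $\ell=\ell_H$, so that $\dot H=\partial_bQ$. The first two $b$-derivatives of $|X+bW|^2+t[W]$ are $\langle\ell,W\rangle$ and $(2I+\partial_b^2t)[W]$. Hence
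\begin{align*}
\partial_b^2\big(\Phi(t(\tau,b),b)\big)&=\Var\langle\ell,W\rangle-\tr\big(B(2I+\partial_b^2t)\big),\\
\partial_b^2\log\det Q&=\tr(U\partial_b^2Q)-\tr\big((U\partial_bQ)^2\big).
\end{align*}
Together with \eqref{basic}, these give
\[
\partial_\tau\tr\big(U(2I+\partial_b^2t-A)\big)\ge\partial_b^2\big(\Phi+\log\det Q\big).
\]
The right side has integral zero over a period. Therefore
\[
\mathcal F(\tau)=\int_0^1\tr\big(U(2I+\partial_b^2t-A)\big)\,db
\]
is nondecreasing in $\tau$.

Given $W$, the vector $Y$ is a discrete Gaussian on $P+bW$. So Lemma \ref{moments}(a) gives $\tr A\ge4\E_P|x|^2$. Since $U(T)=I$, we get $\mathcal F(T)\le2n-4\E_P|x|^2=4\E_K|x|^2$. Now put $t(b)=t(0,b)$. By \eqref{dualcov},
\[
\mathcal F(0)=\int_0^1\phi\Big(\tr(t^{-1}t'')-\tfrac12\tr\big((t^{-1}t')^2\big)+\E\, t^{-1}[\ell^*_{t'}]\Big)\,db.
\]
An integration by parts turns this into the left side of \eqref{flux}.

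Finally, $U$ is bounded independently of $T$, so the least eigenvalue of $t(T,b)$ tends to infinity with $T$, uniformly in $b$. For large $T$, \eqref{sandwich} and \eqref{conserved} give \eqref{constraint}.
\end{proof}

We have no direct control over the shape of the matrices $t(b)$. The last lemma will show that changes of shape are paid for by the second term in \eqref{flux}.

\begin{lemma}\label{hardy}
Let $h:[0,\infty)\to\mathcal P$ be continuous, piecewise smooth and eventually constant. Put
\[
S=\beta\, h^{-1/2}h'h^{-1/2},\qquad \tilde h=h^{1/2}\big(I+S+\tfrac12S^2\big)h^{1/2},
\]
where $\beta$ is the variable. Then
\[
\int_0^\infty\bigg(\frac{ne^{-\beta^2}-\tr e^{-\beta^2\tilde h}}{\beta^2}-e^{-\beta^2}\big(\log\det h+\tr S\big)\bigg)d\beta\ \ge\ -2.84\int_0^\infty\frac{\|S\|^2}{\beta^2}\,d\beta.
\]
\end{lemma}

\begin{proof}
Let $\Delta(s)=\log(1+s+s^2/2)$. We have $|\Delta'|\le1$ on $\R$, and $1-\Delta'(s)=s^2/(2+2s+s^2)\le s/4$ for $s\ge0$. So $|\Delta(s)|\le|s|$ and $s-\Delta(s)\le s^2/8$ for all real $s$. It follows that
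\[
\log\det h+\tr S\le\log\det\tilde h+\|S\|^2/8.
\]
Since $\beta^2e^{-\beta^2}/8<0.05$, it is enough to prove the lemma with $\log\det\tilde h$ in place of $\log\det h+\tr S$, and with $2.79$ in place of $2.84$.

Let $e^{\eta_i(\beta)}$ and $e^{c_i}$ be the eigenvalues of $\tilde h(\beta)$ and $h(0)$, in increasing order. The Riemannian metric $\|h^{-1/2}\,dh\,h^{-1/2}\|$ on $\mathcal P$ has distance function $\|\log(h_1^{-1/2}h_2h_1^{-1/2})\|$, and this is at least $\|\log h_1-\log h_2\|$; see \cite[Section 6.1]{Bh}. By the Hoffman--Wielandt inequality and the triangle inequality,
\[
|\eta(\beta)-c|\le\|S(\beta)\|+\int_0^\beta\frac{\|S(s)\|}{s}\,ds.
\]
Hardy's inequality now gives
\begin{equation}\label{nine}
\int_0^\infty\frac{|\eta-c|^2}{\beta^2}\,d\beta\le(1+2)^2\int_0^\infty\frac{\|S\|^2}{\beta^2}\,d\beta.
\end{equation}

For fixed $\beta$ put $g(s)=-\exp(-\beta^2e^s)$. The integrand to be estimated is
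\[
\beta^{-2}\sum_i\big(g(\eta_i)-g(0)-g'(0)\eta_i\big).
\]
With $w=\beta^2e^s$ we have $g''(s)=(w-w^2)e^{-w}$. Its minimum is at $w=(3+\sqrt5)/2$ and exceeds $-0.31$. Dropping the index $i$, we obtain from Taylor's formula and the inequality $uv\ge-u^2/0.62-0.155v^2$ that
\begin{equation}\label{taylor}
g(\eta)-g(0)-g'(0)\eta\ge\big(g(c)-g(0)-g'(0)c\big)-\frac{(g'(c)-g'(0))^2}{0.62}-0.31(\eta-c)^2.
\end{equation}
For the first term,
\[
\int_0^\infty\frac{g(c)-g(0)-g'(0)c}{\beta^2}\,d\beta=\sqrt\pi\Big(e^{c/2}-1-\frac c2\Big)\ge\sqrt\pi\,(e^{c/4}-1)^2.
\]
For the second, note that
\[
\int_0^\infty\frac{g''(s)^2}{\beta^2}\,d\beta=e^{s/2}\int_0^\infty\beta^2(1-\beta^2)^2e^{-2\beta^2}d\beta=\frac7{64}\sqrt{\frac\pi8}\;e^{s/2}.
\]
Minkowski's integral inequality then yields
\[
\int_0^\infty\frac{(g'(c)-g'(0))^2}{\beta^2}\,d\beta\le\frac{7}{4\sqrt8}\sqrt\pi\,(e^{c/4}-1)^2.
\]
As $7/(4\sqrt8)<0.62$, the first two terms of \eqref{taylor} together contribute a nonnegative amount. The third is handled by \eqref{nine}, since $0.31\cdot9=2.79$.
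\end{proof}

\section{Proof of the main theorem}

We begin with the symmetric lattices. For them the second moment matrices are scalar and only Lemma \ref{moments} is needed, so the idea of the proof is easier to see.

\begin{proof}[Proof of Theorem \ref{irr}]
Fix $y>0$. Take $P=\sqrt{\pi y}\,\Lambda$, and put
\[
u(b)=\Theta_\Lambda(byi)^{1/n},\qquad s(b)=1+2b\,u'(b)/u(b).
\]
Let $t$ be scalar, and put $v=e^{\Phi/n}$. By irreducibility, $4\E YY^T=(2-a)I$ for a number $a=a(t,b)$, and $0\le a\le2$ by \eqref{dualcov}. With $\ell=2Y$ we have
\[
\Phi_t=-\tr B,\quad \Phi_b=-\tr C,\quad \Phi_{bb}=\Var\langle\ell,W\rangle-2\tr B,\quad na_t=\Cov(|\ell|^2,|W|^2).
\]
Since $\|C\|^2\ge(\tr C)^2/n$, Lemma \ref{moments}(b) gives
\[
v_{bb}\le(av)_t.
\]
Integrate this over $0\le b\le1$, $\omega(b)\le t\le T$, where $\omega(b)=\max\{\delta,b(1-b)\}$. By periodicity,
\[
\int_0^1(av+\omega'v_b)\big|_{t=\omega(b)}\,db\le\int_0^1av\big|_{t=T}\,db.
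\]
As $T\to\infty$, the right side tends to $2s(1)u(1)$. The part of the left side where $\omega=\delta$ is $O(\sqrt\delta)$ by \eqref{sandwich}.

On the arc $t=b(1-b)$, the quadratic form equals $b|X+W|^2+(1-b)|X|^2$. So $X+W$ and $X$ are independent there, and
\[
v=u(b)u(1-b),\qquad a=2bs(b)+2(1-b)s(1-b),\qquad v_b/v=s(b)-s(1-b).
\]
Thus $av+\omega'v_b=v\,(s(b)+s(1-b))$ on the arc. Write
\[
(u*u)(x)=\int_0^xu(b)u(x-b)\,db=x\int_0^1u(xb)u(x-xb)\,db.
\]
Letting $\delta\to0$, we obtain
\begin{equation}\label{bernstein}
(u*u)'(1)\le u(1)+2u'(1).
\end{equation}
For $\Lambda=\Z$ every step is an equality. In that case \eqref{bernstein} is a form of Bernstein's integral equation for $\vartheta_3$ \cite{Be}.

The ratio $\Theta_\Lambda(yi)^{1/n}/\vartheta_3(yi)$ tends to $1$ as $y\to0$ and as $y\to\infty$. Suppose that it has a maximum $\mu>1$, and choose $y$ at the maximum. Put $w(b)=\mu\vartheta_3(byi)$. Then $w-u$ is nonnegative and vanishes to second order at $b=1$. We have $w*w-u*u=(w+u)*(w-u)$, and $w+u$ is decreasing. So the increment of $w*w-u*u$ from $1$ to $x>1$ is at most
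\[
\int_1^x(w+u)(x-b)\,(w-u)(b)\,db=o(x-1).
\]
Hence
\[
\mu\big(w(1)+2w'(1)\big)=(w*w)'(1)\le(u*u)'(1)\le u(1)+2u'(1)=w(1)+2w'(1).
\]
But $w(1)+2w'(1)>0$, because $\sqrt y\,\vartheta_3(yi)=\vartheta_3(i/y)$ has a positive derivative. This contradicts $\mu>1$.
\end{proof}

The general case follows the same plan, with Lemma \ref{key} in place of \eqref{bernstein}.

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\alpha$ with $3.125\le\alpha<\pi$, and define
\[
f(y)=\log\Big(1+\frac{e^{\alpha(1-y)}}{4\alpha-1}\Big)\quad(y\ge1),\qquad f(y)=f(1/y)-\tfrac12\log y\quad(y\le1).
\]
For $y\ge1$ put $p=p(y)=1-e^{-f(y)}$. Then $f'=-\alpha p$ and $0<p\le1/(4\alpha)\le0.08$. The function $yf'(y)$ equals $-1/4$ at $y=1$ from both sides. It increases for $y\ge1$, because $\alpha y(1-p)>1$, and so by symmetry it increases everywhere. Thus $f$ is continuously differentiable, decreasing, and convex as a function of $\log y$.

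We shall prove that
\begin{equation}\label{goal}
\log\Theta_\Lambda(yi)\le nf(y)
\end{equation}
for all stable $\Lambda$ and all $y>0$. The canonical filtration of a lattice as in the theorem has all $y_j\ge1$, so \eqref{goal} extends to it by \eqref{split}. Letting $\alpha\to\pi$ then gives \eqref{bound}.

\medskip
\emph{A worst counterexample.} Suppose that \eqref{goal} fails, and take $n$ minimal. The difference $\log\Theta_\Lambda(yi)-nf(y)$ is unchanged by $(\Lambda,y)\mapsto(\Lambda^*,1/y)$. It tends to $0$ as $y\to\infty$, uniformly on the compact set of stable lattices. It therefore has a maximum $\rho>0$, attained at a pair $(\Lambda,y)$ with $y\ge1$. Fix this pair and $p=p(y)$.

For $G\in\mathcal P$ put $F(G)=\log\sum_{x\in\Lambda}e^{-\pi G[x]}$. We claim that
\begin{equation}\label{touch}
F(G)\le\rho+\tr f(G).
\end{equation}
Let $g_1\le\dots\le g_n$ be the eigenvalues of $G$. Take the canonical filtration of $M=G^{1/2}\Lambda$, and list the $y_j$, each repeated $\operatorname{rank}L_j$ times, as $y_1'\le\dots\le y_n'$. Then \eqref{split} gives $F(G)\le\rho+\sum f(y_i')$. Here we use the definition of $\rho$ if the filtration has one step, and the minimality of $n$ otherwise. Since $\Lambda$ is stable, a sublattice of $M$ of rank $r$ has squared covolume at least $g_1\cdots g_r$. Hence
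\[
\sum_{i\le r}\log y_i'\ge\sum_{i\le r}\log g_i
\]
whenever $r$ is the rank of some $M_j$, with equality for $r=n$. Between two such ranks the left side is linear in $r$ and the right side is convex, so the inequality holds for all $r$. Karamata's inequality gives $\sum f(y_i')\le\sum f(g_i)$, which proves \eqref{touch}.

For positive semidefinite $z$ and for $s\ge0$ define
\[
D(z)=F(yI)-F(yI+z/\alpha),\qquad \psi(s)=f(y)-f(y+s/\alpha)=-\log(1-p+pe^{-s}).
\]
The function $D$ is concave, and $0\le D\le F(yI)$. Equality holds in \eqref{touch} at $G=yI$, and the two sides have the same $y$-derivative there. Therefore
\begin{equation}\label{D}
D(z)\ge\tr\psi(z),\qquad \tr\nabla D(0)=np.
\end{equation}

\medskip
\emph{An upper bound from Lemma \ref{key}.} Take $K=\sqrt{\pi y}\,\Lambda$, so that $P=\sqrt{\pi/y}\,\Lambda^*$. Then $\alpha y\nabla D(z)$ is the second moment matrix for the weights $e^{-|\xi|^2-z[\xi]/(\alpha y)}$ on $K$. In particular, $\E_K|x|^2=\alpha ynp$.

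Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $N\ge1$ and $0<\epsilon<1/(2N+2)$, put
\[
\varphi(\beta)=1-p+pe^{-\beta^2}\chi(|\beta|-N),\qquad \phi(b)=y\sqrt\alpha\,\epsilon\,\varphi(b/\epsilon)\quad(|b|\le\tfrac12),
\]
and extend $\phi$ periodically. Let $t$ be given by Lemma \ref{key}. Set
\[
h(\beta)=\alpha y\epsilon^2\,t(\epsilon\beta)^{-1},\qquad z=\beta^2h,\qquad d(\beta)=D(z),
\]
and define $S$ and $\tilde h$ as in Lemma \ref{hardy}. Below, $o(1)$ denotes a quantity that tends to zero when first $\epsilon\to0$ and then $N\to\infty$. The pair $(\Lambda,y)$ stays fixed.

Let $b=\epsilon\beta$ with $0\le\beta\le N$. Since $t\preceq y\sqrt\alpha\,\epsilon I$, we have
\[
t^{-1}[\zeta-b\xi]\ge\frac1{y\sqrt\alpha}\Big(\frac{|\zeta|^2}{2\epsilon}-N^2\epsilon|\xi|^2\Big).
\]
So the terms of the double sum in \eqref{dualsum} with $\zeta\ne0$ add up to $o(1)$. The terms with $\zeta=0$ add up to $e^{F(yI+z/\alpha)}\ge1$. Thus $\Phi-\Phi_\infty=\frac n2\log y-\frac12\log\det t-d+o(1)$, and \eqref{constraint} becomes
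\begin{equation}\label{det}
d(\beta)=n\psi(\beta^2)-\tfrac12\log\det h(\beta)+o(1),
\end{equation}
uniformly for $0\le\beta\le N$.

Now consider \eqref{flux}. Conditioning on $\zeta$ and using Lemma \ref{moments}(a), we see that the expectation there is at least its conditional value given $\zeta=0$. For $\zeta=0$ we have $\ell^*_{t'}=h^{-1/2}(2I+S)h^{1/2}\xi$. Hence
\[
\E\, t^{-1}[\ell^*_{t'}]\ge\epsilon^{-2}\mathcal E,\qquad\text{where}\quad \mathcal E=\tr\big(\nabla D(z)\,h^{1/2}(2I+S)^2h^{1/2}\big)\ge0.
\]
The integrand in \eqref{flux} is even in $b$. Substituting $b=\epsilon\beta$ and dividing by $2y\sqrt\alpha$, we get
\[
\int_0^{1/(2\epsilon)}\Big(\frac{\varphi'}{\beta}\tr S+\frac{\varphi\|S\|^2}{2\beta^2}+\varphi\,\mathcal E\Big)d\beta\le2\sqrt\alpha\,np.
\]
This integrand is at least $-n\varphi'^2/(2\varphi)$, whose integral over $\beta\ge N$ is $o(1)$. Therefore
\begin{equation}\label{upper}
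J:=\int_0^N\Big(-2pe^{-\beta^2}\tr S+\frac{\varphi\|S\|^2}{2\beta^2}+\varphi\,\mathcal E\Big)d\beta\le2\sqrt\alpha\,np+o(1).
\end{equation}

\medskip
\emph{A lower bound from Lemma \ref{hardy}.} We have $z'=\beta h^{1/2}(2I+S)h^{1/2}$, and so
\[
h^{1/2}(2I+S)^2h^{1/2}=\frac2\beta z'+\frac2{\beta^2}(\beta^2\tilde h-z).
\]
By the concavity of $D$ and by \eqref{D},
\[
\mathcal E\ge\frac{2d'}{\beta}+\frac{2}{\beta^2}\big(D(\beta^2\tilde h)-d\big)\ge2\Big(\frac d\beta\Big)'+\frac2{\beta^2}\tr\psi(\beta^2\tilde h).
\]
Since $d\ge0$, and $d=O(\beta^2)$ at the origin, integration by parts and \eqref{det} give
\[
\int_0^N2\varphi\Big(\frac d\beta\Big)'d\beta\ge\int_0^N4pe^{-\beta^2}d(\beta)\,d\beta=\int_0^Npe^{-\beta^2}\big(4n\psi(\beta^2)-2\log\det h\big)\,d\beta+o(1).
\]
On $[0,N]$ we have $\varphi=e^{-\psi(\beta^2)}$. The inequality $\log r\le r-1$ therefore shows that
\[
\varphi\tr\psi(\beta^2\tilde h)\ge n\varphi\,\psi(\beta^2)+p\big(ne^{-\beta^2}-\tr e^{-\beta^2\tilde h}\big).
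\]
Collecting the terms, we obtain
\begin{align*}
J\ge{}&n\int_0^N\Big(4pe^{-\beta^2}+\frac{2\varphi}{\beta^2}\Big)\psi(\beta^2)\,d\beta+\frac{1-p}2\int_0^N\frac{\|S\|^2}{\beta^2}\,d\beta\\
&+2p\int_0^N\bigg(\frac{ne^{-\beta^2}-\tr e^{-\beta^2\tilde h}}{\beta^2}-e^{-\beta^2}(\log\det h+\tr S)\bigg)d\beta+o(1).
\end{align*}

The bracket in the first integral is $-(2\varphi/\beta)'$, and $\varphi\,\psi'(\beta^2)=pe^{-\beta^2}$. Integrating by parts, we find that the first term is
\[
4np\int_0^\infty e^{-\beta^2}d\beta+o(1)=2\sqrt\pi\,np+o(1).
\]
For the last integral, replace $h$ by the constant $h(N)$ on $[N,\infty)$ and apply Lemma \ref{hardy}. The added range contributes at most $o(1)$, because $\log\det h(N)$ is bounded, by \eqref{det} and the boundedness of $D$. Altogether,
\[
J\ge2\sqrt\pi\,np+\Big(\frac{1-p}2-5.68\,p\Big)\int_0^N\frac{\|S\|^2}{\beta^2}\,d\beta+o(1).
\]
Since $p\le0.08$, the coefficient of the integral is at least $0.46-0.4544>0$. Comparison with \eqref{upper} gives $\pi\le\alpha$, a contradiction. This proves \eqref{goal}, and hence \eqref{bound}.

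\medskip
\emph{The numerical statements.} We use $\vartheta_3(yi)\ge1+2e^{-\pi y}$ and $\vartheta_3(yi)=y^{-1/2}\vartheta_3(i/y)$. The bound for $\Xi_\Lambda$ follows from $(\lambda-2)e^{-\pi}<0.00003$.

For the dilation, put $c=1.0001^2$. We must show that the right side of \eqref{bound} is at most $\vartheta_3(yi/c)^n$. For $y\ge1$ this holds because $2e^{\pi(1-1/c)}>\lambda$. For $y=1/w\le1$ it holds because
\[
\sqrt c\,(1+2e^{-\pi cw})-(1+\lambda e^{-\pi w})\ge0.0001-(0.0007+0.0013w)e^{-\pi w}>0.\qedhere
\]
\end{proof}

\section{Consequences for any given unimodular lattice}

The polynomial method of \cite{EH} requires the theta series of the lattice. Theorem \ref{main} gives bounds that require only the dimension.

Let $\Lambda$ be unimodular of dimension $n$, and let the eavesdropper's noise have variance $\sigma^2\ge1/(2\pi)$ in each coordinate. The flatness factor of $\Lambda$, which is the largest relative deviation from uniformity of the noise modulo $\Lambda$, satisfies
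\[
\Theta_\Lambda(2\pi\sigma^2i)-1\le\big(1+2.0007\,e^{-2\pi^2\sigma^2}\big)^n-1.
\]
The lattice $\Z^n$ shows that $2.0007$ cannot be replaced by $2$.

Short vectors can be counted in the same way. Let $0<k\le n/(4\pi)$, and choose $y\ge1$ with $\lambda e^{-\pi y}=k/(n-k)$. For every lattice as in Theorem \ref{main},
\[
\#\{x\in\Lambda:|x|^2\le k\}\le e^{\pi yk}\,\Theta_\Lambda(yi)\le2.0007^k\,\frac{n^n}{k^k(n-k)^{n-k}}.
\]
When $k$ is an integer, $\Z^n$ has at least $2^k\binom nk$ such vectors. So this bound is sharp up to a factor $O(\sqrt k\,1.0004^k)$.

\end{document}
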